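# Warped Images from Bayesian Conductivity Imaging with a Fixed Pixel Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the posterior distribution sampled in pixel-based conductivity imaging can concentrate on a geometrically distorted image. The setting is a square, divided into $N\times N$ isotropic pixels or replaced by a resistor network. The prior is a finite-range Markov random field with values in $[a,b]$, invariant under quarter turns and held fixed as $N\to\infty$. If the prior has no phase transition, the posterior stays a positive distance from every nonconstant continuous true conductivity with values strictly between $a$ and $b$, even after pixel-scale detail is averaged out. This holds for any set of boundary measurements when the noise is at least a constant times $1/N$, and the distance depends on neither the measurements nor the constant. For finitely many electrodes with a gap between them it holds down to noise $e^{-o(N^2)}$, provided the prior has a density bounded below and the truth is constant near the boundary. With complete data and noise a small multiple of $1/N$, the posterior concentrates near the copies of the truth, warped by a change of coordinates, that the prior finds most probable. Images taking only the values $a$ and $b$ are recovered in that limit. The main step is a proof that the large deviation cost of an effective conductivity is differentiable on the interior of its domain. In a network example, allowing one unused resistor value turns correct recovery into recovery of inclusions that are too small.

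Keywords: inverse problems, conductivity imaging, posterior consistency, Markov random field, homogenization, MCMC.

## 1 Introduction

We study the distribution that MCMC is asked to sample in conductivity imaging, when the unknown is a fine array of pixels or resistors with a Markov random field (MRF) prior (Fox and Nicholls 1997, Kaipio et al. 2000). Christen and Fox (2005) introduced delayed acceptance so that such a posterior could be sampled cheaply and without approximation error. Their test problem asks whether the resistors in a square network can be recovered from boundary measurements, a large network standing in for a continuous body. An exact sampler achieves this only if the posterior itself lies near the truth. One might expect it to, since complete boundary data determine a scalar conductivity in the plane (Astala and Päivärinta 2006).

We prove that on fine grids, with a fixed prior, it typically does not. A fine pattern of isotropic pixels can act as an anisotropic material, and an anisotropic material can hide a change of coordinates from every boundary measurement. The prior then decides among the distorted images. A distortion of size $h$ that shrinks the improbable parts of the image gains order $h$ in log prior probability per pixel. The anisotropy that hides it might also cost order $h$. Theorem 1 shows that it costs only $o(h)$, so the distortion wins.

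Our results hold for planar, finite-range priors on an interval $[a,b]$ that are invariant under quarter turns. Theorem 2 shows that a fixed neighborhood of the truth has exponentially small posterior probability. For priors without a phase transition it covers every image that stays away from $a$ and $b$ and takes more than two values. It allows arbitrary measurements with noise at least of order $1/N$, and, under further conditions, finitely many measurements with noise as small as $e^{-o(N^2)}$. Theorem 3 identifies the limit when the data become complete and the noise is a small multiple of $1/N$: the conductivity values are right, but they occupy the wrong regions. It also shows that images using only the extreme values $a$ and $b$, as in Christen and Fox's example, are recovered.

Section 2 gives the model and its relation to earlier work. In Section 3 we define the cost of an image, and in Section 4 we prove that it is smooth. The limiting behavior of the posterior is derived in Section 5 and applied to the resistor network in Section 6. Section 7 is a discussion.

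## 2 The model

Fix $0<a<b$ and cut $\Omega=(0,1)^2$ into $N^2$ square cells. A *medium* $\sigma$ is either of the following, and all results hold for both.

1. *Pixels.* Each cell has a scalar conductivity in $[a,b]$, and potentials lie in $H^1(\Omega)$.
2. *Network.* Each edge of the grid has a conductance in $[a,b]$. Potentials are functions on the nodes, interpolated linearly along $\partial\Omega$. On each cell, $\nabla u$ is the vector of difference quotients along the bottom and left edges, and $\sigma$ is the diagonal matrix of their conductances.

In both cases $\int\nabla u\cdot\sigma\nabla u$ is the dissipated power, except that it omits the $2N$ network edges on the top and right sides. We keep those edges in the prior and the forward map. Against a smooth test function they contribute $O(N^{-1/2})$, and they play no other role. A *field* is a measurable symmetric matrix function $A$ on $\Omega$ with $a\le A\le b$. Scalars are identified with multiples of the identity, and $X$ denotes a medium or a field.

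Let $\nu$ be a probability measure on $[a,b]$ whose support contains $a$ and $b$. The prior is
$$P_N(d\sigma)\propto e^{-\rho(\sigma)}\prod_i\nu(d\sigma_i).\tag{1}$$
Here $\rho$ is the sum, over all positions of a square window of fixed size in the grid, of a bounded function of the values in the window. This function is invariant under quarter turns and does not depend on $N$. We say there is *no phase transition* if the interaction has only one translation-invariant Gibbs state, as it does for independent values.

Let $g_1,\dots,g_m$, with $m\le\infty$, be orthonormal currents of mean zero in $L^2(\partial\Omega)$. The data are *complete* if they form a basis of such currents. The forward map is
$$F(X)_{jl}=\int_{\partial\Omega}g_ju_l,\qquad\text{where}\quad\int_\Omega\nabla\varphi\cdot X\nabla u_l=\int_{\partial\Omega}g_l\varphi\quad\text{for all }\varphi.\tag{2}$$
The truth is a scalar field $\gamma$. We observe $d=F(\gamma_N)+s_NZ$, where $Z$ has independent standard normal entries, and $\gamma_N$ is either $\gamma$ or a sequence of media tending to $\gamma$ in $L^1$. With $e(\sigma)=F(\sigma)-F(\gamma_N)$ and the Frobenius norm, the posterior is
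$$\Pi_N(d\sigma)\propto e^{\ell(\sigma)}P_N(d\sigma),\qquad \ell(\sigma)=\frac{\langle Z,e(\sigma)\rangle}{s_N}-\frac{\|e(\sigma)\|^2}{2s_N^2}.\tag{3}$$

Posterior samples are speckled, so we compare them with $\gamma$ only after averaging. The *effective conductivity* $\bar X$ is the symmetric matrix with
$$p\cdot\bar Xp=\min_{\varphi\text{ periodic}}\int_\Omega(p+\nabla\varphi)\cdot X(p+\nabla\varphi).\tag{4}$$
For a square $Q\subset\Omega$, let $X_Q$ be the restriction of $X$ to $Q$, rescaled to $\Omega$. Squares are rounded to the grid when necessary. The *image at resolution $n$*, written $S_nX$, equals $(\det\overline{X_Q})^{1/2}$ on each square $Q$ of the $n\times n$ partition of $\Omega$. The averaging does not itself introduce a bias, since $S_n\gamma_N\to\gamma$ in $L^1$ when $N\to\infty$ and then $n\to\infty$.

It is known that scalar conductivities can fit the data while approaching an anisotropic limit. See Kohn and Vogelius (1987), Alessandrini and Cabib (2008), and especially Rondi (2016), who constructs such sequences using a change of coordinates. Faraco, Kurylev and Ruiz (2014) show that, in the plane, convergence of the data amounts to homogenization up to a change of coordinates. These works show that misleading sequences exist. Our question is whether they carry the posterior mass.

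Lassas and Siltanen (2004) found a different failure under refinement, in a linear problem, where total variation priors lose their edge-preserving property. In the positive direction, Abraham and Nickl (2019) prove consistency in conductivity imaging for smooth Gaussian process priors, and Bohr (2023) treats a fixed finite partition. Neither setting admits structure at arbitrarily fine scales.

## 3 Homogenization and the cost of an image

### 3.1 Facts from homogenization

We write $X_n\to A$ for $H$-convergence of a sequence of fields, or of media with $N\to\infty$. We use the following properties (Tartar 2009, Jikov, Kozlov and Oleinik 1994, and for networks Piatnitski and Remy 2001).

**(H1)** Every such sequence has a subsequence converging to a field. Convergence in $L^1$ implies $H$-convergence. Limits are local, and respect translations, dilations and quarter turns.

**(H2)** Suppose $X_n\to A$. On an open set, let $\operatorname{div}(X_n\nabla u_n)=0$, and let $\nabla u_n\rightharpoonup\nabla u$ and $\nabla w_n\rightharpoonup\nabla w$ in $L^2$. Then $X_n\nabla u_n\rightharpoonup A\nabla u$ there, and $\nabla w_n\cdot X_n\nabla u_n\to\nabla w\cdot A\nabla u$ as distributions.

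**(H3)** If a field $A$ is extended periodically, then $A(nx)\to\bar A$. Fine layers of matrices $M,M'$ in proportions $\theta,1-\theta$ converge to the matrix $M''$ with $\Psi(M'')=\theta\Psi(M)+(1-\theta)\Psi(M')$. Here
$$\Psi(M)=(1,\ M_{12},\ \det M)/M_{11}$$
in an orthonormal frame whose first axis is normal to the layers. The map $\Psi$ is a diffeomorphism from the positive definite matrices onto an open convex set.

By (H2), weak limits of solutions to Dirichlet, Neumann and periodic problems solve the limiting problems. Hence $\bar X$, $S_nX$ and the entries of $F(X)$ are continuous under $H$-convergence.

The map $F$ is also continuous in norm when $m=\infty$. Indeed $0\le F(X)\le F(a)$ as quadratic forms, where $a$ is the constant field (for networks, interpolate linearly). The operator $F(a)$ is Hilbert–Schmidt because its kernel has logarithmic singularities. Thus $F(X)=F(a)^{1/2}KF(a)^{1/2}$ with $K$ a contraction. By Hölder's inequality for Schatten norms, the entries outside a large finite block have uniformly small Frobenius norm.

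Let $p\cdot U_Q(X)p$ be the least mean of $\nabla u\cdot X\nabla u$ over a square $Q$, subject to $u=p\cdot x$ on $\partial Q$. Define $L_Q(X)$ in the same way, requiring only that $\nabla u$ have mean $p$. Both are continuous, and
$$(\operatorname{mean}_QX^{-1})^{-1}\le L_Q(X)\le U_Q(X)\le\operatorname{mean}_QX.\tag{5}$$
So the matrices $U_Q(A)$ for dyadic $Q$ determine $A$. By (H1), $H$-convergence is therefore convergence in
$$\operatorname{dist}(X,X')=\sum_{j\ge0}2^{-j}\max_{Q\text{ dyadic of side }2^{-j}}|U_Q(X)-U_Q(X')|,$$
and the fields form a compact space. (For a network, put $U_Q=a$ if $Q$ contains no cell.)

We record one consequence of (5). If $\sigma\to\gamma$, then weak limits of $\sigma$ and $\sigma^{-1}$ are at least $\gamma$ and $\gamma^{-1}$ respectively. This gives:

**(H4)** If $\sigma\to\gamma$ and $\gamma$ takes only the values $a$ and $b$, then $\sigma\to\gamma$ in $L^1$.

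Finally, regard a medium as living on a torus of $N\times N$ unit cells. Let $\xi$ be the matrix function for which $\xi p=p+\nabla\varphi$ is the minimizer in (4). Let $\Gamma_\sigma f$ be the periodic gradient satisfying $\operatorname{div}(\sigma\Gamma_\sigma f-f)=0$. The operator $\Gamma_\sigma$ is self-adjoint on $L^2$, with norm at most $1/a$.

Meyers' (1963) estimate says that $\Gamma_\sigma$ is also bounded on $L^q$ for some $q>2$, with $q$ and the bound depending only on $a,b$. For both kinds of media it follows from the series $\Gamma_\sigma=\sum_j(\Gamma_b(b-\sigma))^j\Gamma_b$. The projection $b\Gamma_b$ is bounded on $L^4$ uniformly in $N$, by the Marcinkiewicz multiplier theorem, so by interpolation its $L^q$ norm tends to 1 as $q\to2$ (compare Biskup, Salvi and Wolff 2014). In particular $|\xi|^q$ has bounded mean.

For two media, the equations give
$$\xi'-\xi=-\Gamma_{\sigma'}(\sigma'-\sigma)\xi,\qquad N^2(\bar\sigma'-\bar\sigma)=\int\xi^{T}(\sigma'-\sigma)\xi'.\tag{6}$$
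If they differ in at most a fraction $\alpha$ of the cells, Hölder's inequality yields
$$\operatorname{mean}|\xi'-\xi|^2+|\bar\sigma'-\bar\sigma|\le C\alpha^{1-2/q}.\tag{7}$$

### 3.2 The cost

The next lemma is a tool, proved by the usual block method of large deviation theory. Related one-dimensional results are in Bal, Ghanem and Langmore (2011).

**Lemma 1** *There is a lower semicontinuous function $I$ from matrices to $[0,\infty]$ such that, for every field $A$,*
$$-\lim_{\varepsilon\to0}\lim_{N\to\infty}N^{-2}\log P_N\{\operatorname{dist}(\sigma,A)<\varepsilon\}=J(A):=\int_\Omega I(A(x))\,dx,\tag{8}$$
*whether the inner limit is taken as an upper or a lower limit. The cost $J$ is lower semicontinuous.*

Proof: Let $J^+\le J^-$ denote the left side with the upper and lower limits. Both are lower semicontinuous. Put $I(M)=J^+(M)$ for constant fields $M$, and $I=\infty$ at other matrices.

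Suppose the grid is tiled by blocks of side $k$, leaving $O(N)$ cells. Removing the windows that cross block boundaries changes $\rho$ by $O(N^2/k+N)$. Up to that error in log probabilities, the blocks are independent with law $P_k$.

Take $k=\lfloor N2^{-j}\rfloor$. If $\sigma\to A$, each block converges to the corresponding $A_Q$. Hence $J^+(A)\ge\sum_Q|Q|J^+(A_Q)$, summed over dyadic squares of side $2^{-j}$. As $Q$ shrinks to a Lebesgue point $x$, we have $A_Q\to A(x)$ in $L^1$. Fatou's lemma gives $J^+(A)\ge J(A)$.

Conversely, suppose first that $J(A)<\infty$ and that $A$ equals a constant $M_Q$ on each square of a dyadic partition. Call a block *$\varepsilon$-close* to $M_Q$ if its matrices $U$ and $L$ are both within $\varepsilon$ of $M_Q$. By the definition of $I$, there is $k=k_Q>1/\varepsilon$ for which this event has $P_k$-probability at least $e^{-k^2(I(M_Q)+\varepsilon)}$. Tile each $Q$ by blocks of that size. For large $N$, all blocks are $\varepsilon$-close with probability at least $e^{-N^2(J(A)+C\varepsilon)}$.

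On this event, consider a square $Q'\subset Q$. Gluing the Dirichlet minimizers of the blocks gives $U_{Q'}(\sigma)\le M_Q+\varepsilon+o(1)$. Bounding the energy of each block below by its matrix $L$, and using Jensen's inequality, gives $U_{Q'}(\sigma)\ge M_Q-\varepsilon-o(1)$. So every limit of these media is uniformly within $\varepsilon$ of $A$. Letting $\varepsilon\to0$ gives $J^-(A)\le J(A)$.

For a general $A$ of finite cost, replace $A$ on each dyadic square of side $2^{-j}$ by its value at a uniformly random point of that square. The result has expected cost $J(A)$, and its expected $L^1$ distance from $A$ tends to zero. We can therefore choose realizations $A_j\to A$ with $\limsup J(A_j)\le J(A)$. Lower semicontinuity of $J^-$ finishes the proof. •

Covering the compact space of fields by small balls gives Laplace's principle (Dembo and Zeitouni 1998, Chapter 4). For a continuous function $\Theta$ and sets of media $\mathcal S_N$,
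$$\limsup N^{-2}\log\int_{\mathcal S_N}e^{-N^2\Theta}dP_N\le-\inf(J+\Theta),\tag{9}$$
where the infimum is over limit points of media from the $\mathcal S_N$. When $\mathcal S_N$ contains all media, the limit exists and equality holds.

**Lemma 2**

*(a) We have $I(\bar A)\le J(A)$ and $I(\sqrt{\det M})\le I(M)$. In every orthonormal frame $I\circ\Psi^{-1}$ is convex.*

*(b) On scalars, $I$ is finite on $(a,b)$ and vanishes exactly on an interval $[t_-,t_+]\subset(a,b)$. It is strictly decreasing on $[a,t_-]$ and strictly increasing on $[t_+,b]$. It is finite at $a$ or $b$ exactly when $\nu$ has an atom there.*

*(c) The interior $\mathcal D$ of $\{I<\infty\}$ contains every scalar in $(a,b)$.*

*(d) If there is no phase transition, then $t_-=t_+$.*

Proof: (a) Lower semicontinuity of $J$, applied to the sequences in (H3), gives the first inequality and the convexity. For the second inequality we use a layered form of Dykhne's (1971) duality. Write $M=\operatorname{diag}(\mu_1,\mu_2)$ in its eigenframe. Its quarter turn $\operatorname{diag}(\mu_2,\mu_1)$ has the same cost. Layering the two gives $\operatorname{diag}(\mu_1\mu_2/\mu,\mu)$ with $\mu=\theta\mu_2+(1-\theta)\mu_1$, and we may choose $\mu=\sqrt{\mu_1\mu_2}$.

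(b) All values are at least $b-\varepsilon$ with probability at least $e^{-C_\varepsilon N^2}$. By (9) and (a), $I$ is finite at some scalar in $[b-\varepsilon,b]$. If $\nu$ has an atom at $b$ we may take $\varepsilon=0$.

By (H4), $I(b)$ is the cost of being near $b$ in $L^1$. The conditional law of each value given the others is comparable to $\nu$, with uniform constants. Hence $I(b)>0$, and $I(b)=\infty$ if there is no atom at $b$. The same statements hold at $a$.

Since $\min J=0$, part (a) shows that $I$ has a scalar zero. Layerings of scalars $t<t'$ have values of $\sqrt{\det}$ filling the interval between them. So for each $t''\in(t,t')$ there is $\theta\in(0,1)$ with $I(t'')\le\theta I(t)+(1-\theta)I(t')$. The remaining claims follow.

(c) The convex set $\Psi(\{I<\infty\})$ contains the curve $(1/t,0,t)$, $a<t<b$, which spans a plane. An oblique layering of two scalars gives a point off that plane. Thus $\mathcal D$ is nonempty, connected and dense in $\{I<\infty\}$. For each $t\in(a,b)$ it therefore contains a matrix $M$ of determinant $t^2$, together with its quarter turn. In the eigenframe of $M$ the set $\Psi(\mathcal D)$ is convex, so the layering in (a) shows that $t\in\mathcal D$.

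(d) The unique translation-invariant Gibbs state is ergodic, so its samples converge almost surely to a constant $M_0$ (Jikov, Kozlov and Oleinik 1994, Künnemann 1983). Under that state a large block is $\varepsilon$-close to $M_0$ with probability above $1-\varepsilon$. Under $P_N$, the frequency of a local event is exponentially concentrated at its probability in that state (Georgii 1993). So, outside an event of probability $e^{-cN^2}$, some tiling by such blocks has all but a fraction $3\varepsilon$ of its area $\varepsilon$-close. Replace the other blocks by $\varepsilon$-close ones. The proof of Lemma 1 and (7) give $|\bar\sigma-M_0|\le C\varepsilon^{1-2/q}$ for large $N$. Hence $M_0$ is the only zero of $I$. •

## 4 Smoothness of the cost

Convexity and symmetry leave open that $I$ has a crease along the scalars. Anisotropy would then have a first-order cost, which could hold the image in place. We exclude this by examining the effect of refilling one block.

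Work on the torus, divided into blocks of side $k$, where $k$ divides $N$. Let $\sigma^{Q,z}$ be $\sigma$ with its values in the block $Q$ replaced by $z$, and let $\nu^Q$ be the product law of a filling $z$. With $\sigma'=\sigma^{Q,z}$, equation (6) gives the *response*
$$\Delta_{Q,z}(\sigma):=N^2(\bar\sigma'-\bar\sigma)=\int_Q\xi^T(\sigma'-\sigma)\big[\xi-\Gamma_{\sigma'}(\sigma'-\sigma)\xi\big].\tag{10}$$
In particular $\sup_z|\Delta_{Q,z}|\le C\int_Q|\xi|^2$, whose mean over blocks is at most $Ck^2$.

**Lemma 3** *Fix $k$. There is a function $\omega$, independent of $N$, with $\omega(\alpha)\to0$ as $\alpha\to0$ and the following property. If $\sigma$ and $\tilde\sigma$ differ in at most a fraction $\alpha$ of the cells, then $\sup_z|\Delta_{Q,z}(\sigma)-\Delta_{Q,z}(\tilde\sigma)|\le\omega(\alpha)$ for all but a fraction $\omega(\alpha)$ of the blocks.*

Proof: Let $\alpha$ be small and put $R=\alpha^{-1/4}$. We may assume $R<N$, since otherwise $\sigma=\tilde\sigma$. For all but a fraction $C\alpha R^2$ of the blocks $Q$, the two media agree on the concentric square of side $R$. Fix such a block, and a function $f$ of unit $L^2$ norm supported in it. Then
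$$\langle f,\Gamma_{\sigma'}f\rangle=\max_\varphi\ \big[2\langle f,\nabla\varphi\rangle-\langle\nabla\varphi,\sigma'\nabla\varphi\rangle\big].$$
The maximizer has bounded energy. So one of the dyadic annuli between $Q$ and the larger square carries energy $O(1/\log(R/k))$. Subtract the mean of $\varphi$ on that annulus and cut off across it. By Poincaré's inequality the objective falls by at most $O(1/\log(R/k))$. The new function gives the same value for $\tilde\sigma^{Q,z}$ as for $\sigma^{Q,z}$.

Exchanging the two media, we see that the two self-adjoint operators $\Gamma$, compressed to $Q$, differ in norm by $O(1/\log(R/k))$. By (10) and (7), the sum of $\sup_z|\Delta_{Q,z}(\sigma)-\Delta_{Q,z}(\tilde\sigma)|$ over these blocks is at most
$$CN^2\big(\alpha^{1/2-1/q}+1/\log(R/k)\big).$$
Markov's inequality finishes the proof. •

The next lemma says that, in every medium, local changes can alter every component of the effective conductivity.

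**Lemma 4** *There are $k$ and $c>0$ such that, for every medium $\sigma$ with $N$ divisible by $k$ and every symmetric matrix $\Lambda$ of unit norm, at least a fraction $c$ of the blocks satisfy*
$$\nu^Q\{z:|\operatorname{tr}\Lambda\Delta_{Q,z}(\sigma)|\ge c\}\ge c.$$

Proof: We first find blocks in which both applied fields are felt. Put $W_Q=\operatorname{mean}_Q\xi^T\xi$. If $p_1,p_2$ are orthonormal eigenvectors of $W_Q$, then $|\det\xi|\le|\xi p_1||\xi p_2|$, so $\operatorname{mean}_Q|\det\xi|\le\sqrt{\det W_Q}$. For pixels, $\det\xi$ has mean 1 on the torus, because $\xi-\mathrm{Id}$ is a periodic gradient.

For networks, apply the same argument to the piecewise linear interpolants, leaving out the top row and right column of cells in each block. The remaining energy in a block is at most that of $\xi$, and the omitted cells contribute $O(k^{2/q-1})$ to the mean determinant. In both cases $\sqrt{\det W_Q}$ has mean at least $1/2$ over blocks, for large $k$.

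Since $|\xi|^q$ has bounded mean and $q>2$, it follows that there is $K$, independent of large $k$, such that at least a fraction $1/K$ of the blocks satisfy
$$W_Q\ge1/K,\qquad\operatorname{mean}_Q|\xi|^q\le K.$$
Call these blocks *active*. It suffices to find $n$ such that, for all $k\ge n$, all active blocks and all unit $\Lambda$,
$$\nu^Q\{|\operatorname{tr}\Lambda\Delta_{Q,z}|\ge k^2/n\}\ge e^{-nk^2}.$$

Suppose this fails for every $n$, with block sides $k_n\ge n$ and, along a subsequence, matrices $\Lambda_n\to\Lambda$. Rescale the offending blocks to $\Omega$. By Lemma 1, each neighborhood of a field $A$ of finite cost eventually has $\nu^Q$-probability at least $e^{-C_Ak_n^2}$, which exceeds $e^{-nk_n^2}$. So for every such $A$ there are fillings $z_n\to A$ with
$$k_n^{-2}\operatorname{tr}\Lambda_n\Delta_{Q,z_n}\to0.\tag{11}$$

Choose such fillings $z_n$ for a constant scalar $t\in(a,b)$, and let $\xi_n$ be the matrix function $\xi$ of the refilled medium. By (6) and Meyers' estimate, $\xi_n$ is bounded in $L^q(\Omega)$. By (6) with the two media exchanged, $\int_\Omega|\xi_np|^2\ge c|p|^2$. Pass to a weak limit $\xi^0$. The $L^q$ bound makes the products in (H2) uniformly integrable, so their integrals over $\Omega$ converge. Thus for each $p\ne0$, $\xi^0p$ is the gradient of a nonconstant harmonic function, and has only isolated zeros.

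The matrix $\Lambda$ has the form $\pm(pp^T+p'p'^T)$ with $p\ne0$, or $pp'^T+p'p^T$ with $p,p'\ne0$. In either case $\Xi=\xi^0\Lambda(\xi^0)^T$ is not identically zero. Take a smooth compactly supported $\chi\ge0$ with $\int\chi|\Xi|^2>0$, and put $A^\varepsilon=t+\varepsilon\chi\Xi$. By Lemma 2, $I$ is bounded near $t$, so this field has finite cost for small $\varepsilon$. Choose fillings $z_n^\varepsilon\to A^\varepsilon$ satisfying (11), and let $\xi_n^\varepsilon\rightharpoonup\xi^\varepsilon$ along a subsequence.

Compare the two refilled media. The difference of their gradients is orthogonal on the torus to the difference of their currents. Outside the block the media agree, so the integrand is nonnegative there. Its integral over the block is therefore nonpositive, and (H2) gives
$$\int_\Omega\operatorname{tr}\big[(\xi^\varepsilon-\xi^0)^T(A^\varepsilon\xi^\varepsilon-t\xi^0)\big]\le0.$$
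Hence $\|\xi^\varepsilon-\xi^0\|_{L^2}=O(\varepsilon)$. By (6) and (H2) again,
$$k_n^{-2}\operatorname{tr}\Lambda_n(\Delta_{Q,z_n^\varepsilon}-\Delta_{Q,z_n})=\int_\Omega\operatorname{tr}\big[\Lambda_n\xi_n^T(z_n^\varepsilon-z_n)\xi_n^\varepsilon\big]\longrightarrow\varepsilon\int_\Omega\chi|\Xi|^2+O(\varepsilon^2).$$
For small $\varepsilon>0$ this contradicts (11). •

**Theorem 1** *The function $I$ is continuously differentiable on $\mathcal D$. At each scalar $t\in(a,b)$ its derivative vanishes in all trace-free directions.*

Proof: Fix a frame and put $Y(\sigma)=\Psi(\bar\sigma)$ and $\mathcal Z_N(\lambda)=\int e^{N^2\lambda\cdot Y}dP_N$. By Laplace's principle and Lemma 2(a),
$$N^{-2}\log\mathcal Z_N(\lambda)\to\mathcal P(\lambda):=\max_M\{\lambda\cdot\Psi(M)-I(M)\}.$$
We show that $\mathcal P$ is strictly convex. This is the analogue of a theorem of Griffiths and Ruelle (1971) for summable interactions. Since $Y$ is not given by such an interaction, we use a Markov chain to tell the tilted distributions apart.

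Fix $\lambda_0\ne\lambda_1$, take $k$ from Lemma 4, and let $N$ be a large multiple of $k$. For $j=0,1$ put $H_j=N^2\lambda_j\cdot Y-\rho$, and let $P^j$ have density proportional to $e^{H_j}$ with respect to $\prod\nu$. Define
$$h_j=H_j(\sigma^{Q,z})-H_j(\sigma),\qquad T_j(\sigma)=\frac{k^2}{N^2}\sum_Q\int\beta(h_j)\tanh(h_1-h_0)\,\nu^Q(dz),$$
where $\beta(h)=1/(1+e^{-h})$. If $\Lambda_j$ is the gradient of $\lambda_j\cdot\Psi$ at $\bar\sigma$, then
$$h_j=\operatorname{tr}\Lambda_j\Delta_{Q,z}+O(|\Delta_{Q,z}|^2/N^2)-\big[\rho(\sigma^{Q,z})-\rho(\sigma)\big].\tag{12}$$
The last term is bounded and depends only on values near $Q$.

The integrand of $T_1-T_0$ is nonnegative, because $\beta$ is increasing. The norm of $\Lambda_1-\Lambda_0$ is bounded below, because $\Psi$ is a diffeomorphism. By Markov's inequality, the responses, and hence $h_0$ and $h_1$, are bounded by a constant on at least half of the blocks supplied by Lemma 4. So there is $\eta>0$ such that, for large $N$,
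$$T_1(\sigma)-T_0(\sigma)\ge4\eta\quad\text{for every }\sigma.\tag{13}$$
The integrands are also bounded and Lipschitz in $(h_0,h_1)$. By (12), (7) and Lemma 3, there is $\alpha>0$ such that, for large $N$, changing at most a fraction $\alpha$ of the cells changes each $T_j$ by at most $\eta$.

Now draw $\sigma_0$ from $P^j$ and run Barker's (1965) algorithm for $n=\lfloor\alpha N^2/k^2\rfloor$ steps. Each step picks $Q$ uniformly, draws $z$ from $\nu^Q$, and accepts with probability $\beta(h_j)$. The chain is stationary and reversible. Let $\Sigma$ be the sum of $\tanh(h_1-h_0)$ over the accepted moves, and put
$$\mathcal M=\Sigma-\sum_{i=0}^{n-1}T_j(\sigma_i),\qquad\mathcal M'=-\Sigma-\sum_{i=1}^{n}T_j(\sigma_i).$$
Then $\mathcal M$ is a sum of $n$ martingale differences bounded by 2. Reversing time changes the sign of $\Sigma$, so $\mathcal M'$ has the same law as $\mathcal M$. This is the forward and backward decomposition of Lyons and Zheng (1988).

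If $|T_j(\sigma_0)|\ge2\eta$, then all the $T_j(\sigma_i)$ have the same sign and modulus at least $\eta$. In that case $|\mathcal M+\mathcal M'|\ge2n\eta$. Azuma's inequality gives
$$P^j\{|T_j|\ge2\eta\}\le4e^{-n\eta^2/8}.$$
By (13), every medium has $|T_0|\ge2\eta$ or $|T_1|\ge2\eta$. Splitting the integral accordingly and using the Cauchy–Schwarz inequality,
$$\frac{\mathcal Z_N((\lambda_0+\lambda_1)/2)}{\sqrt{\mathcal Z_N(\lambda_0)\mathcal Z_N(\lambda_1)}}=\int\sqrt{dP^0\,dP^1}\le4e^{-n\eta^2/16}.$$
Since $n$ is proportional to $N^2$, $\mathcal P$ is strictly convex.

Two distinct subgradients of the convex function $I\circ\Psi^{-1}$ at one point would make $\mathcal P$ affine between them. So $I\circ\Psi^{-1}$ is differentiable, and hence continuously differentiable, on the interior of its domain (Rockafellar 1970, Section 25). At a scalar, the gradient of $I$ is a symmetric matrix invariant under quarter turns, and is therefore a multiple of the identity. •

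## 5 Limiting characteristics of the posterior

For a change of coordinates $\Phi$ of $\Omega$ that fixes the boundary, put
$$\Phi_*\gamma=\left(\gamma\,\frac{D\Phi\,D\Phi^T}{\det D\Phi}\right)\circ\Phi^{-1}.$$
Changing variables in (2) gives the well-known identity $F(\Phi_*\gamma)=F(\gamma)$. Also $\sqrt{\det\Phi_*\gamma}=\gamma\circ\Phi^{-1}$.

Call $\gamma$ *movable* if one of the following holds.

**(A)** Its values lie in a compact subset of $(a,b)$, and $I(\gamma)$ is not almost everywhere constant.

**(B)** It equals $t_1\in[a,b]$ on a set $E$ of positive area with closure in $\Omega$, it equals $t_0\in(a,b)$ elsewhere, and $I(t_0)\ne I(t_1)<\infty$.

Without a phase transition, Lemma 2 shows that $I$ takes each value at no more than two scalars. Then (A) holds whenever the essential range of $\gamma$ lies in $(a,b)$ and has more than two points. This includes every nonconstant continuous $\gamma:\bar\Omega\to(a,b)$.

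**Lemma 5** *If $\gamma$ is movable, there is a smooth diffeomorphism $\Phi$, equal to the identity near $\partial\Omega$, such that $A^*=\Phi_*\gamma$ is a field and $\delta:=J(\gamma)-J(A^*)>0$.*

Proof: There is a smooth compactly supported vector field $v$ with $\int I(\gamma)\operatorname{div}v<0$. In case (A) this holds because $I(\gamma)$ is bounded and nonconstant. In case (B), take $v(x)=\pm x$ near $\bar E$, for which the integral is $\pm2|E|(I(t_1)-I(t_0))$. Put $\Phi(x)=x+hv(x)$. Then
$$\frac{D\Phi\,D\Phi^T}{\det D\Phi}=\mathrm{Id}+h\big(Dv+Dv^T-(\operatorname{div}v)\,\mathrm{Id}\big)+O(h^2).$$
The first-order term is trace-free, and in case (B) the left side is exactly $\mathrm{Id}$ on $E$. So $\Phi_*\gamma$ is a field for small $h$. Changing variables and applying Theorem 1,
$$J(\Phi_*\gamma)=\int\big(I(\gamma)+o(h)\big)\det D\Phi=J(\gamma)+h\int I(\gamma)\operatorname{div}v+o(h).$$
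Take $h>0$ small. •

We can now prove the main result.

**Theorem 2** *Let $\gamma$ be movable. There are $\kappa,\delta>0$, depending only on $\gamma$ and the prior, with the following property. Fix the currents, and assume either*

*(i) $m\le\infty$ and $\liminf Ns_N>0$; or*

*(ii) $m<\infty$ and $s_N\ge e^{-o(N^2)}$, the currents vanish on a common boundary arc, $\gamma$ is constant near $\partial\Omega$, and $\nu$ has a density bounded away from zero on $[a,b]$.*

*Then, for every resolution $n$, with probability tending to one,*
$$\Pi_N\big\{\|S_n\sigma-\gamma\|_{L^1}\le\kappa\ \text{ or }\ \operatorname{dist}(\sigma,\gamma)\le\kappa\big\}\le e^{-\delta N^2/2}.$$

Proof: Take $A^*$ and $\delta$ from Lemma 5. Lemma 2(a) gives $J(S_nA)\le J(A)$ for every field $A$ and every $n$. By lower semicontinuity, choose $\kappa$ so that every field within $\kappa$ of $\gamma$, in $L^1$ or in dist, costs at least $J(\gamma)-\delta/3$. By (9), the event in the theorem has prior probability at most $e^{-N^2(J(\gamma)-\delta/3-o(1))}$. It remains to show that weighting by $e^\ell$ increases this by at most a factor $e^{o_P(N^2)}$, and that
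$$\int e^\ell\,dP_N\ge e^{-N^2(J(A^*)+o_P(1))}.\tag{14}$$

*Case (i).* For any nonrandom probability measures $\mu_N$ on media,
$$\log\int e^{\langle Z,e(\sigma)\rangle/s_N}\mu_N(d\sigma)=o_P(N^2).\tag{15}$$
Indeed, Jensen's inequality bounds the left side below by a centered normal variable with standard deviation $O(N)$. For the upper bound, split $e$ into a finite block of entries and a remainder of norm at most $\varepsilon$, uniformly in $\sigma$. The block contributes $O_P(N)$. The integral for the remainder has expectation at most $e^{C\varepsilon^2N^2}$. This proves (15).

We may therefore replace $\ell$ by $-\|e\|^2/(2s_N^2)$, which is nonpositive. Since $F(A^*)=F(\gamma)$ and $s_N^{-2}=O(N^2)$, Laplace's principle gives (14).

*Case (ii).* Here $\ell\le\|Z\|^2/2$ always, and $\ell\ge-\|Z\|-1/2$ when $\|e\|\le s_N$. So it suffices to prove
$$P_N\{\|e(\sigma)\|\le s_N\}\ge e^{-N^2(J(A^*)+o(1))},\tag{16}$$
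and we may assume $s_N\le1$. We use a small region near the boundary to steer the data.

Let $u_j$ be the potentials for $A^*$, which equals a constant $t_0\in(a,b)$ on a connected collar of $\partial\Omega$. The functions $f_j=\partial_1u_j-\mathrm i\,\partial_2u_j$ are holomorphic on the collar. They are linearly independent over $\mathbb C$. For a linear relation would make two real combinations of the $u_j$ harmonic conjugates. Both have zero normal derivative on the common arc, hence zero gradient there, so both are constant on the collar. Their currents then vanish, and so do the coefficients.

For a real symmetric matrix $(c_{jl})$ we have $\sum c_{jl}\nabla u_j\cdot\nabla u_l=\sum c_{jl}f_j\bar f_l$. If this vanishes on an open set, polarization gives $\sum c_{jl}f_j(x)\overline{f_l(x')}=0$, so $c_{jl}=0$. Thus the $m'=m(m+1)/2$ functions $w_{jl}=\nabla u_j\cdot\nabla u_l$, $j\le l$, are linearly independent on a fixed closed square inside the collar.

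Choose a finite union $O$ of small squares spread evenly through that square. Its area can be arbitrarily small, while the Gram matrix $G$ of the $w_{jl}$ on $O$ satisfies $G\ge c|O|$ with $c$ fixed. If $A^*+B$ is a field and $B$ is supported in $O$, the usual perturbation identity gives
$$\Big|F(A^*+B)_{jl}-F(\gamma)_{jl}+\int\nabla u_j\cdot B\nabla u_l\Big|\le C|O|\,\|B\|_\infty^2.\tag{17}$$

Take $\sigma$ with $\operatorname{dist}(\sigma,A^*)<\varepsilon$. Replace its $n_O\le C|O|N^2$ values in $O$ by $t_0+y\cdot w+\zeta$, with $w$ evaluated at cell centers. Here $y\in\mathbb R^{m'}$ satisfies $|y|\le2r$, and $\zeta\in[-r^2,r^2]^{n_O}$. Call the result $\sigma_{y,\zeta}$.

By locality and (5), any limit of these media as $N\to\infty$ and $\varepsilon\to0$ has the form $A^*+B$, with $B$ supported in $O$ and $|B-y\cdot w|\le r^2$ there. Regard $e$ as a vector in $\mathbb R^{m'}$. By (17) and compactness, for small $\varepsilon$ and large $N$,
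$$|y+G^{-1}e(\sigma_{y,\zeta})|\le Cr^2$$
uniformly in $\sigma,y,\zeta$, with $C$ independent of $O$. Fix $r$, independently of $O$, so small that $Cr^2\le r$ and all the new values lie in $[a,b]$. Brouwer's theorem then gives, for every $\sigma$ and $\zeta$, a point $|y|\le r$ with $e(\sigma_{y,\zeta})=0$.

The residual is uniformly Lipschitz in $y$, so $\|e\|\le s_N$ on a set of $y$ of volume at least $cs_N^{m'}$. By Fubini's theorem, for each $\sigma$ there is a $y$ for which $\|e\|\le s_N$ on a set of $\zeta$ of volume at least $c's_N^{m'}(2r^2)^{n_O}$. Given the values outside $O$, the prior density of those inside is at least $e^{-Cn_O}$. Therefore
$$P_N\{\|e\|\le s_N\}\ge c's_N^{m'}e^{-C|O|N^2}P_N\{\operatorname{dist}(\sigma,A^*)<\varepsilon\},$$
with $C$ independent of $O$. Apply Lemma 1 and let $|O|\to0$ to obtain (16). •

Note that $\kappa$ does not depend on the currents or the noise. Under (ii), no finite number of additional electrodes and no polynomial reduction in noise removes the error.

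To identify the limit we use the theorem of Astala, Lassas and Päivärinta (2005): a field has the same complete data as $\gamma$ exactly when it equals $\Phi_*\gamma$ for a quasiconformal map $\Phi$ of $\Omega$ fixing the boundary. Let $\mathcal W$ be the set of fields of least cost among these. It is nonempty and compact.

**Theorem 3** *Let $\gamma$ be any scalar field, and let the currents be the first $m$ elements of a fixed basis. For every $\varepsilon>0$ there are $m_0$ and $\tau_0>0$ such that, if $m_0\le m\le\infty$ and $Ns_N\to\tau\in(0,\tau_0)$, then*
$$\Pi_N\{\operatorname{dist}(\sigma,\mathcal W)<\varepsilon\}\to1\quad\text{in probability}.$$

*(a) If $\gamma$ is movable, every $\Phi_*\gamma\in\mathcal W$ satisfies $J(\gamma\circ\Phi^{-1})\le J(\gamma)-\delta$. In case (B) this reads*
$$\big(I(t_1)-I(t_0)\big)\big(|E|-|\Phi(E)|\big)\ge\delta.$$

*(b) If $\gamma$ takes only the values $a$ and $b$, then $\mathcal W=\{\gamma\}$, and dist may be replaced by the $L^1$ distance.*

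Proof: By (15) and Laplace's principle, the posterior concentrates on the minimizers of
$$J(A)+\|F(A)-F(\gamma)\|^2/(2\tau^2).$$
It suffices to show that any limit $A$ of such minimizers, as $\tau\to0$ and $m\to\infty$, lies in $\mathcal W$. Compare first with $\gamma$ truncated to $[a+\eta,b-\eta]$, which has finite cost. Letting $\eta\to0$ shows that $A$ has the same complete data as $\gamma$. Compare next with an element of $\mathcal W$. Lower semicontinuity shows that $A$ has least cost.

For (a), Lemmas 2(a) and 5 give $J(\gamma\circ\Phi^{-1})\le J(\Phi_*\gamma)\le J(A^*)=J(\gamma)-\delta$.

For (b), a field $\Phi_*\gamma$ has eigenvalues in $[a,b]$ and determinant $a^2$ or $b^2$, so it is scalar. Scalar fields are determined by their complete data (Astala and Päivärinta 2006), so it equals $\gamma$. The last claim follows from (H4). •

Thus an inclusion that costs more than its background is reconstructed too small, and one that costs less is reconstructed too large.

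## 6 An Electrical Network Test Problem

We return to the network of Christen and Fox (2005), with currents spread along the boundary as in (2) in place of their point electrodes. Their prior rewards equal resistors on the boundary of a common cell, with strength $\theta$. It has the form (1) with $\nu$ uniform on the allowed conductances. The statements below refer to the limit in Theorem 3.

### 6.1 Two Allowed Values

Suppose the resistances are 2 or 3 Ohm, in both the truth and the prior. Theorem 3(b) shows that the fraction of wrong resistors in a posterior sample tends to zero, for every $\theta$ and every measurable phantom. The marginal posterior mode errs at a resistor only if a sample errs there with probability at least $1/2$. So its fraction of errors also tends to zero.

### 6.2 One Unused Value

Keep the same data, generated by 2 Ohm inclusions occupying a set $E$ in a 3 Ohm background. Assume $E$ has positive area and lies away from the boundary. Now let the prior allow 4 Ohm as well.

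**Corollary 1** *For every $\theta$ there is $c>0$ such that each $\Phi_*\gamma\in\mathcal W$ has $|\Phi(E)|\le|E|-c$.*

Proof: Here $a=1/4$, $t_0=1/3$ and $t_1=b=1/2$. The prior is unchanged by permuting the three values, so (H4) gives $I(a)=I(b)$. By Lemma 2(b) this number is finite and exceeds $I(t_0)$. Apply Theorem 3(a). •

### 6.3 A Wide Range of Values

The distortion need not be small. The following holds for pixels as well as networks, and for any interaction in (1).

**Corollary 2** *Fix $E$ as in (B), a background $t_0>0$, and $\eta>0$. There is $L>1$ with the following property. If $a<t_0/L$, $b>Lt_0$ and $\nu$ has no atom at $b$, then for all inclusion values $t_1<b$ close enough to $b$, each $\Phi_*\gamma\in\mathcal W$ has $|\Phi(E)|\le\eta|E|$.*

Proof: Choose a smooth diffeomorphism $\Phi^0$ that is the identity near $\partial\Omega$ and a dilation near $\bar E$, with $|\Phi^0(E)|\le\eta|E|/2$. Outside $\Phi^0(E)$, the matrix $\Phi^0_*\gamma$ has determinant $t_0^2$ and a bounded ratio of eigenvalues. Each such matrix is an equal layering of scalars $t_0/L'$ and $t_0L'$, where $1\le L'\le L$ and $L$ depends only on $\Phi^0$. Its cost is therefore at most a constant $C$ independent of $t_1$. For $\Phi_*\gamma\in\mathcal W$,
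$$I(t_1)|\Phi(E)|\le J(\Phi_*\gamma)\le J(\Phi^0_*\gamma)\le I(t_1)\,\eta|E|/2+C.$$
Finally, $I(t_1)\to I(b)=\infty$ as $t_1\to b$, by lower semicontinuity. •

So a highly conducting inclusion can appear at an arbitrarily small fraction of its true area, while the data are fitted arbitrarily well. The surrounding pixels form an anisotropic layer that conceals the change in size.

## 7 Discussion

We have shown that, for fixed planar MRF priors on fine grids, the posterior in conductivity imaging is inconsistent at every movable image, in the two noise regimes of Theorem 2. The error belongs to the target distribution. It is therefore inherited by every exact sampler at equilibrium, including delayed acceptance. In the limit of Theorem 3 the warped image has exactly the same data as the truth. Two-level images at the ends of the prior range escape because those values leave no room for anisotropy.

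Several cases are not covered. With complete data, or with a prior on finitely many values, we have not treated noise of smaller order than $1/N$. We have no general numerical lower bound for $\kappa$, and the effect may be slight at low contrast or on a coarse grid. Lemma 2(a) uses planar duality, so three dimensions would need a different argument. Priors whose interactions strengthen with $N$ are also outside our setting, and the results of Abraham and Nickl (2019) show that a prior enforcing smoothness can be consistent.

In practice the results suggest examining the effective conductivity of blocks within posterior samples. Persistent anisotropy around a feature would be a warning that its size is being set by the prior.

## References

[1] Abraham, K. and Nickl, R. (2019), "On statistical Calderón problems", *Mathematical Statistics and Learning*, **2**, 165–216.

[2] Alessandrini, G. and Cabib, E. (2008), "EIT and the average conductivity", *Journal of Inverse and Ill-Posed Problems*, **16**, 727–736.

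[3] Astala, K., Lassas, M. and Päivärinta, L. (2005), "Calderón's inverse problem for anisotropic conductivity in the plane", *Communications in Partial Differential Equations*, **30**, 207–224.

[4] Astala, K. and Päivärinta, L. (2006), "Calderón's inverse conductivity problem in the plane", *Annals of Mathematics*, **163**, 265–299.

[5] Bal, G., Ghanem, R. and Langmore, I. (2011), "Large deviation theory for a homogenized and 'corrected' elliptic ODE", *Journal of Differential Equations*, **251**, 1864–1902.

[6] Barker, A. A. (1965), "Monte Carlo calculations of the radial distribution functions for a proton-electron plasma", *Australian Journal of Physics*, **18**, 119–133.

[7] Biskup, M., Salvi, M. and Wolff, T. (2014), "A central limit theorem for the effective conductance: linear boundary data and small ellipticity contrasts", *Communications in Mathematical Physics*, **328**, 701–731.

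[8] Bohr, J. (2023), "A Bernstein–von-Mises theorem for the Calderón problem with piecewise constant conductivities", *Inverse Problems*, **39**; arXiv:2206.08177.

[9] Christen, J. A. and Fox, C. (2005), "Markov chain Monte Carlo using an approximation", *Journal of Computational and Graphical Statistics*, **14**, 795–810.

[10] Dembo, A. and Zeitouni, O. (1998), *Large Deviations Techniques and Applications*, 2nd edition, Springer.

[11] Dykhne, A. M. (1971), "Conductivity of a two-dimensional two-phase system", *Soviet Physics JETP*, **32**, 63–65.

[12] Faraco, D., Kurylev, Y. and Ruiz, A. (2014), "G-convergence, Dirichlet to Neumann maps and invisibility", *Journal of Functional Analysis*, **267**, 2478–2506.

[13] Fox, C. and Nicholls, G. (1997), "Sampling conductivity images via MCMC", in *The Art and Science of Bayesian Image Analysis*, Leeds University Press, 91–100.

[14] Georgii, H.-O. (1993), "Large deviations and maximum entropy principle for interacting random fields on $\mathbb Z^d$", *Annals of Probability*, **21**, 1845–1875.

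[15] Griffiths, R. B. and Ruelle, D. (1971), "Strict convexity ('continuity') of the pressure in lattice systems", *Communications in Mathematical Physics*, **23**, 169–175.

[16] Jikov, V. V., Kozlov, S. M. and Oleinik, O. A. (1994), *Homogenization of Differential Operators and Integral Functionals*, Springer.

[17] Kaipio, J. P., Kolehmainen, V., Somersalo, E. and Vauhkonen, M. (2000), "Statistical inversion and Monte Carlo sampling methods in electrical impedance tomography", *Inverse Problems*, **16**, 1487–1522.

[18] Kohn, R. V. and Vogelius, M. (1987), "Relaxation of a variational method for impedance computed tomography", *Communications on Pure and Applied Mathematics*, **40**, 745–777.

[19] Künnemann, R. (1983), "The diffusion limit for reversible jump processes on $\mathbb Z^d$ with ergodic random bond conductivities", *Communications in Mathematical Physics*, **90**, 27–68.

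[20] Lassas, M. and Siltanen, S. (2004), "Can one use total variation prior for edge-preserving Bayesian inversion?", *Inverse Problems*, **20**, 1537–1563.

[21] Lyons, T. J. and Zheng, W. (1988), "A crossing estimate for the canonical process on a Dirichlet space and a tightness result", *Astérisque*, **157–158**, 249–271.

[22] Meyers, N. G. (1963), "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations", *Annali della Scuola Normale Superiore di Pisa*, **17**, 189–206.

[23] Piatnitski, A. and Remy, E. (2001), "Homogenization of elliptic difference operators", *SIAM Journal on Mathematical Analysis*, **33**, 53–83.

[24] Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.

[25] Rondi, L. (2016), "Discrete approximation and regularisation for the inverse conductivity problem", *Rendiconti dell'Istituto di Matematica dell'Università di Trieste*, **48**; arXiv:1702.03745.

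[26] Tartar, L. (2009), *The General Theory of Homogenization: A Personalized Introduction*, Springer.
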